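\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Qb}{\overline Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{How Cheap, and for How Many?\\ The Limits of Insurance in Producer--Insurer Games\\ with Independent Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
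A patent-holder with no production cost prices a drug, a profit-maximising insurer then prices full coverage, and agents decide whether to insure. We fix any distribution of reservation prices with a density and a finite mean. Subjective illness probabilities are independent of reservation prices; their distribution and the incidence rate are free. Among the pairs of price and access at which the producer strictly gains from insurance, we determine exactly which are limits of subgame-perfect outcomes. They are the pairs on or below a frontier given by a linear programme. On the initial range of prices where revenue without insurance is nondecreasing, we also determine the possible premiums and insured shares. When log reservation prices have a smooth log-concave density, we solve the programme at all prices up to the monopoly price, and we show that insurance can lower the price at every incidence rate. With linear demand, insurance can cut the price by about $41\%$ and raise access from $50\%$ to about $85\%$. These two bounds are sharp, and our constructions approach them as the disease becomes rare.
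\end{abstract}

\section{Introduction}

Whether insurance brings a patented medicine to more patients depends on how the patent-holder reprices it. Coculescu, Janisch and Leh\'ericy \cite{CJL} study this question in a sequential game. A producer sets the drug price and an insurer replies with a premium. Agents, who differ in their subjective probability of illness and in their reservation price, then choose whether to insure.

These authors prove that the producer cannot lose from the insurer's presence, and they give examples in which price and access move in either direction. Their example of a lower price has two types, whose beliefs and reservation prices are ranked in opposite orders, and the reduction is infinitesimal. In their numerical experiments the two characteristics are independent, and the price always rises. This leaves open a basic question for a regulator who knows the demand for a drug but not the beliefs of the population: \emph{which prices and which levels of access can insurance bring about, and at what premium?}

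In this paper we characterise the possible prices and levels of access for independent beliefs, letting the belief distribution and the incidence rate vary. Large price reductions turn out to be possible even with linear or exponential demand, and even though the insurer takes the price as given and cannot commit to anything.

\subsection{Forces that shape the outcome}

\textit{1. The insurer's markup limits access.} Insurance brings in new patients only if some agents find the premium cheap relative to the drug. If too many do, the insurer raises the premium. This gives an upper bound on access at each drug price.

\textit{2. A niche makes refusal credible.} Suppose a tiny group greatly overestimates its risk. The insurer can abandon the mass market and sell to this group alone. The producer must then choose a price at which the insurer still prefers the mass market. Independence forces the niche to have the same demand curve as everyone else. Nevertheless, the beliefs within it can be arranged to single out a prescribed price.

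\textit{3. The niche can be protected from the producer.} A very high drug price would capture part of the revenue of a single niche. This fails when the insurer can retreat along a sequence of ever smaller niches, each almost as lucrative as the previous one.

\subsection{Related literature}

Nyman \cite{Nyman} argued that insurance is valuable because it gives access to care that is otherwise unaffordable. When prices are endogenous, Lakdawalla and Sood \cite{LS} show that insurance can act as a two-part tariff and remove the monopoly distortion. Besanko, Dranove and Garthwaite \cite{BDG} and Kamphorst and Karamychev \cite{KK} show how insurance raises drug prices when patients are budget constrained. Di Giovan Paolo and Higueras \cite{DH} study a monopolist insurer facing competitive providers. We know of no earlier characterisation of the set of equilibrium outcomes for the game of \cite{CJL}.

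Our question is modelled on that of Bergemann, Brooks and Morris \cite{BBM}, who fix a demand curve and describe the outcomes of all market segmentations. Distributions that make a seller indifferent between many prices are central to their work and to \cite{RS,CS,KS}, and they appear here too. Our setting differs in two ways: there are two successive sellers, and independence restricts the demand curves that the insurer can face.

A buyer's outside option disciplines an input price in Katz \cite{Katz}. Fudenberg, Kreps and Levine \cite{FKL} show that small payoff uncertainty can undo equilibrium refinements. Theorem~\ref{thm:nash} has a similar flavour, but keeps perfect information and perturbs only the population. Among our tools, placing groups of buyers at widely separated scales is borrowed from Hart and Nisan \cite{HN}. We also use an envelope argument of Danskin's type \cite{Danskin} and resolvents of Volterra equations \cite{GLS}.

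\subsection{Contribution of this paper}

All results assume zero costs, full coverage, and independent characteristics with densities and finite means. The characterisations are up to arbitrarily small errors, with the incidence rate free, and concern outcomes at which the producer strictly gains.

\begin{itemize}
\item[-] \textit{Price and access.} For every demand curve, we determine the attainable pairs of price and access (Theorem~\ref{thm:main}).
\item[-] \textit{Who pays.} At prices up to which revenue without insurance is nondecreasing, we also determine the premiums and insured shares, hence both firms' profits (Theorem~\ref{thm:full}).
\item[-] \textit{Credibility.} At those prices, subgame perfection excludes nothing that Nash equilibrium allows. For a rare enough disease, an arbitrarily small change in the distribution of relative beliefs makes the insurer's threat credible (Theorem~\ref{thm:nash}).
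\item[-] \textit{Size of the effect.} Under a log-concavity condition on demand, we compute the frontier up to the monopoly price (Theorem~\ref{thm:frontier}). For linear demand, the whole set of attainable prices and access levels has a closed form (Corollary~\ref{cor:linear}).
\end{itemize}

Under the same log-concavity condition, some price reduction is possible at every fixed incidence rate (Theorem~\ref{thm:fixed}). We do not characterise the outcome set at a fixed incidence rate.

\section{The model}

\subsection{The population of agents}

We use the model of \cite{CJL}. The disease has incidence rate $r\in(0,1)$. An agent has a subjective illness probability $p\in[0,1]$, called her belief, and a reservation price $\psi>0$. Facing a drug price $\theta$ and a premium $\tilde\pi$, she insures if $p(\theta\wedge\psi)\ge\tilde\pi$. Otherwise she buys the drug upon diagnosis if $\psi>\theta$.\footnote{In \cite{CJL} an indifferent agent does not insure. The convention is irrelevant under Assumptions~\ref{ass}. Atoms occur below only in intermediate steps of proofs and in Example~\ref{ex}.} The shares of these two groups are $\cA$ and $\cT$, and \emph{access} is $\cQ=\cA+\cT$.

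\begin{assumptions}\label{ass}
The variables $p$ and $\psi$ are independent, each has a density, and $\E\psi<\infty$.
\end{assumptions}

The density $f$ of $\psi$ is fixed throughout. We write
\[
D(x)=\P(\psi>x),\qquad R(x)=xD(x),\qquad R_0=\max R,\qquad \bar\psi=\sup\{x:D(x)>0\}.
\]
The revenue $R$ is continuous and tends to $0$ at $0$ and at $\infty$. Without insurance the producer earns $rR_0$. A \emph{market} consists of an incidence rate and a belief density.

Some results use the following additional condition. It says that $\log\psi$ has a smooth log-concave density, and it holds for the uniform law on $[0,1]$ and for exponential, Gamma, Weibull and lognormal laws.
\begin{itemize}
\item[(LC)] On $(0,\bar\psi)$, the density $f$ is positive and $C^1$, and $xf'(x)/f(x)$ is nonincreasing.
\end{itemize}

\begin{lemma}[Elasticity]\label{lem:el}
Under (LC), the elasticity $\eta(x)=xf(x)/D(x)$ is nondecreasing on $(0,\bar\psi)$. The revenue has a unique maximiser $\theta_0$ and is strictly increasing on $[0,\theta_0]$. Moreover $\eta(\theta_0)=1$ and $\eta'(\theta_0)>0$.
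\end{lemma}

\begin{proof}
We have $x\eta'/\eta=1+xf'/f+\eta$. This is nonnegative, because
\[
\Big(1+\frac{xf'(x)}{f(x)}\Big)D(x)\ge\int_x^{\bar\psi}(uf(u))'\dd u\ge-xf(x).
\]
Since $R'=D(1-\eta)$, any maximiser $\theta_0$ has $\eta(\theta_0)=1$. If $\eta'(\theta_0)=0$, both inequalities are equalities at $\theta_0$. Then $f(u)$ is proportional to $u^{-2}$ above $\theta_0$ and $\bar\psi=\infty$, contradicting $\E\psi<\infty$. The remaining claims follow.
\end{proof}

\subsection{The producer-insurer game}

The producer chooses $\theta$. The insurer observes it and chooses $\tilde\pi$. Their profits are
\[
P_{\rm p}=r\theta\cQ,\qquad P_{\rm i}=(\tilde\pi-r\theta)\cA .
\]
In a Nash equilibrium, the premium is a best reply to the price chosen, and that price is optimal against the insurer's strategy. In a subgame-perfect equilibrium, the insurer plays a best reply to every price. Subgame-perfect equilibria exist whenever the population has a density and $\E\psi<\infty$ \cite[Theorem~1 and Lemma~1]{CJL}.

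The \emph{loss ratio} $\ell=r\theta/\tilde\pi$ is the share of premiums paid out in claims. The \emph{outcome} of an equilibrium is $(\theta,\ell,\cA,\cT)$. It determines both profits per expected patient: $P_{\rm p}/r=\theta\cQ$ and $P_{\rm i}/r=(1/\ell-1)\theta\cA$.

\begin{definition}[Attainability]
A vector $(\theta,\ell,\cA,\cT)$ is \emph{attainable} if, for every $\eps>0$, there is a market in which \emph{all} subgame-perfect outcomes lie within $\eps$ of it. Attainable pairs $(\theta,\cQ)$ are defined in the same way.
\end{definition}

\subsection{Rescaling}

For a finite measure $\nu$ on $[0,\infty)$, $\theta\in(0,\infty]$ and $\pi>0$, put
\begin{gather*}
\phi_{\theta,\pi}(w)=\pi\,\P\big(w(\theta\wedge\psi)\ge\pi\big)=wR(\pi/w)\one_{\{w\theta\ge\pi\}},\qquad \phi_{\theta,\pi}(0)=0,\\
\Pi_\nu(\theta,\pi)=\pi A_\nu(\theta,\pi)=\int\phi_{\theta,\pi}\dd\nu,\qquad
Q_\nu(\theta,\pi)=\int D\big(\theta\wedge(\pi/w)\big)\dd\nu(w).
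\end{gather*}
The largest premium revenue is $W_\nu(\theta)=\sup_\pi\Pi_\nu(\theta,\pi)$. For a cost parameter $\kappa\ge0$ and $\theta<\infty$, put
\[
U^\kappa_\nu(\theta,\pi)=(\pi-\kappa\theta)A_\nu(\theta,\pi),\qquad V^\kappa_\nu(\theta)=\sup_\pi U^\kappa_\nu(\theta,\pi).
\]
In the \emph{game $(\nu,\kappa)$}, with $\nu$ a probability measure, the producer receives $\theta Q_\nu$ and the insurer receives $U_\nu^\kappa$.

Every market is a game $(\nu,1)$, with $\nu$ the law of the \emph{relative belief} $p/r$. Conversely, suppose that $\kappa>0$ and that $\nu$ has a density and bounded support. For every small enough $r$, setting $p=rw/\kappa$ and $\tilde\pi=r\pi/\kappa$ turns the game $(\nu,\kappa)$ into a market, with $\cA=A_\nu$, $\cQ=Q_\nu$ and $\ell=\kappa\theta/\pi$.

A \emph{segment} is a nonzero finite measure on $(0,\infty)$ with a density and a finite first moment.

\begin{lemma}[Continuity]\label{lem:cont}
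Let $\nu$ be a segment.
\begin{enumerate}
\item $\Pi_\nu\le R_0\int w\dd\nu$, and $\Pi_\nu(\theta,\pi)\to0$ uniformly in $\theta$ as $\pi\to0$ or $\pi\to\infty$.
\item $A_\nu$ and $Q_\nu$ are continuous. $W_\nu$ is positive, nondecreasing and continuous on $(0,\infty]$. $V_\nu^\kappa(\theta)$ is continuous in $(\kappa,\theta)$, and for $\kappa>0$ it extends continuously by $V^\kappa_\nu(\infty)=0$.
\item Suppose that $(\kappa_n,\theta_n)\to(\kappa,\theta)$ with $0<\theta<\infty$, and $U_\nu^{\kappa_n}(\theta_n,\pi_n)\to V_\nu^\kappa(\theta)>0$. Then $(\pi_n)$ is relatively compact in $(0,\infty)$, and its limit points are best replies to $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $\phi_{\theta,\pi}(w)\le wR(\pi/w)$ and dominated convergence. Dominated convergence also gives the continuity of $A_\nu$ and $Q_\nu$, as $\nu$ has no atoms. Thus $\Pi_\nu$ and $(1-\kappa\theta/\pi)_+\Pi_\nu$ extend continuously, by zero, to the compact range $\pi\in[0,\infty]$. Their maxima over this range are $W_\nu$ and $V^\kappa_\nu$. Parts 2 and 3 follow, using $V^\kappa_\nu(\theta)\le\sup_{\pi\ge\kappa\theta}\Pi_\nu(\theta,\pi)$ for the limit at infinity.
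\end{proof}

\section{Equilibrium outcomes: characterisation and credibility}

\subsection{The attainable set}

An agent with $p\theta\ge\tilde\pi$ insures when her reservation price is at least $\xi=\tilde\pi/p$, her \emph{effective price}. The frontier below is the largest take-up among such agents for which the insurer gains nothing by raising the premium.

\begin{definition}[Access frontier]
Let $\theta>0$ and $0\le\ell<1$. A random variable $\xi\in(0,\theta]$, independent of $\psi$, is \emph{feasible} for $(\theta,\ell)$ if
\begin{equation}\label{eq:feas}
(s-\ell)\,\P(s\xi\le\theta\wedge\psi)\le(1-\ell)\,\E D(\xi)\qquad\text{for all }s>1 .
\end{equation}
We let $\Qb(\theta,\ell)$ be the supremum of $\E D(\xi)$ over feasible $\xi$.
\end{definition}

The objective and the constraints are linear in the law of $\xi$. They involve a single drug price and ignore the producer altogether.

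\begin{theorem}[Prices and access]\label{thm:main}
Under Assumptions~\ref{ass}:
\begin{enumerate}
\item every Nash equilibrium of every market, and every attainable pair, satisfies
\[
R_0/\theta\le\cQ\le\Qb(\theta,0);
\]
\item every pair $(\theta,\cQ)$ with $R_0/\theta<\cQ\le\Qb(\theta,0)$ is attainable.
\end{enumerate}
\end{theorem}

The attainable set is closed. So the only pairs not decided by the theorem are those with $R_0/\theta=\cQ=\Qb(\theta,0)$ that are not limits of pairs from part 2.

\begin{theorem}[Premiums and insured shares]\label{thm:full}
Under Assumptions~\ref{ass}, suppose that $R$ is nondecreasing on $[0,\theta]$. Let $0<\ell<1$ and $\cA,\cT\ge0$, with $\theta(\cA+\cT)>R_0$. Then $(\theta,\ell,\cA,\cT)$ is attainable if and only if
\begin{equation}\label{eq:triangle}
\frac{\cA}{\Qb(\theta,\ell)}+\frac{\cT}{D(\theta)}\le1 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:full} rests on the next result, which concerns a given population.

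\begin{theorem}[Nash outcomes become subgame-perfect]\label{thm:nash}
Under Assumptions~\ref{ass}, consider a market whose relative beliefs have law $\nu$, and a Nash outcome with price $\theta^*$ and access $\cQ^*>R_0/\theta^*$. Assume one of the following:
\begin{itemize}
\item[(i)] $R$ is nondecreasing on $[0,\theta^*]$;
\item[(ii)] (LC) holds, and the price and premium of this outcome are the unique maximiser of $P_{\rm i}$ over all price-premium pairs.
\end{itemize}
Then for every $\eps>0$ there is a law $\nu'$, with a density and bounded support and within $\eps$ of $\nu$ in total variation, that has the following property. For every small enough incidence rate, all subgame-perfect outcomes of the market with relative beliefs $\nu'$ lie within $\eps$ of the given outcome.
\end{theorem}

Case (ii) concerns the insurer's best \emph{dictatorial} equilibrium in the sense of \cite{CJL}, when the producer's participation constraint is slack. The three theorems are proved at the end of this section, after the lemmas that they need.

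\subsection{The upper bound on access}

\begin{lemma}[Properties of the frontier]\label{lem:Q}
The supremum defining $\Qb$ is attained. The function $\Qb$ is upper semicontinuous and nonincreasing in each variable. Moreover
\begin{equation}\label{eq:lower}
\Qb(\theta,\ell)\ge D(\theta),\qquad \Qb(\theta,0)\ge\E[\theta\wedge\psi]/\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_n$ be feasible for $(\theta_n,\ell_n)\to(\theta,\ell)$, and fix $0<x<\theta\wedge\bar\psi$. For large $n$, \eqref{eq:feas} gives $(s-1)D(x)\P(\xi_n\le x/s)\le1$. Hence a subsequence converges in law to some $\xi\in(0,\theta]$, and along it $\E D(\xi_n)\to\E D(\xi)$. By the portmanteau theorem,
\[
(s'-\ell)\P(s'\xi<\theta\wedge\psi)\le(1-\ell)\E D(\xi)\qquad\text{for all }s'>1.
\]
Letting $s'\uparrow s$ shows that $\xi$ is feasible. This proves attainment and upper semicontinuity.

The constraint tightens as $\ell$ grows. If $\xi$ is feasible for $(\theta,\ell)$ and $\theta'<\theta$, then $\xi\wedge\theta'$ is feasible for $(\theta',\ell)$: the left side of \eqref{eq:feas} does not increase and the right side does not decrease. Finally, $\xi\equiv\theta$ is always feasible. If $\xi$ is uniform on $(0,\theta]$, then $\P(s\xi\le\theta\wedge\psi)=\E[\theta\wedge\psi]/(s\theta)$ for $s\ge1$, so $\xi$ is feasible for $\ell=0$.
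\end{proof}

\begin{lemma}[Necessary conditions]\label{lem:nec}
Every Nash outcome has $\theta\cQ\ge R_0$. If $\cQ>D(\theta)$, then $P_{\rm i}>0$, $\ell<1$, and for some $\alpha\in(0,1]$,
\[
\cT=(1-\alpha)D(\theta),\qquad \cA\le\alpha\Qb(\theta,\ell).
\]
\end{lemma}

\begin{proof}
Agents with $\psi>\theta$ are treated whatever the premium, so the producer can secure $rR_0$. If $\cQ>D(\theta)$, a positive mass has $\tilde\pi/p<\psi\le\theta$. A best reply makes no loss, so $\tilde\pi\ge r\theta$. A slightly higher premium still sells and is profitable. Hence $P_{\rm i}>0$ and $\ell<1$.

Let $\alpha=\P(p\theta\ge\tilde\pi)$, and let $\xi$ have the law of $\tilde\pi/p$ conditional on this event. Independence gives $\cT=(1-\alpha)D(\theta)$ and $\cA=\alpha\E D(\xi)$. For $s\ge1$, the premium $s\tilde\pi$ earns $\alpha\tilde\pi(s-\ell)\P(s\xi\le\theta\wedge\psi)$. So $\xi$ is feasible.
\end{proof}

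\subsection{Building a credible threat}

We first show that a population may be replaced by a smooth one with a unique best reply.

\begin{lemma}[Regularisation]\label{lem:reg}
Fix $\theta<\infty$, $\kappa\ge0$ and a probability measure $\nu$ on $[0,\infty)$. Suppose that $U^\kappa_\nu(\theta,\cdot)$ has a positive maximum at $\pi^*$ and that every maximising sequence converges to $\pi^*$. Then there are probability segments $\nu_n$, each with a positive density on $(0,\infty)$ and a unique best reply $\pi_n$ to $\theta$, such that
\[
\big(\pi_n,A_{\nu_n}(\theta,\pi_n),Q_{\nu_n}(\theta,\pi_n)\big)\to\big(\pi^*,A_\nu(\theta,\pi^*),Q_\nu(\theta,\pi^*)\big).
\]
The upper limit of the total variation distance from $\nu_n$ to $\nu$ is at most the mass of the singular part of $\nu$.
\end{lemma}

\begin{proof}
We drop $\theta$ and $\kappa$ from the notation. Let $\nu^\eps$ be the law of $(w\wedge\eps^{-1})+\eps Y$, where $w\sim\nu$ and $Y$ is independent and uniform on $[0,1]$. Then
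\[
A_\nu(\pi)-\nu\big((\eps^{-1},\infty)\big)\le A_{\nu^\eps}(\pi)\le A_\nu(\pi-\eps\theta)\qquad(\pi>\eps\theta).
\]
So best replies $\pi_\eps$ for $\nu^\eps$ satisfy
\[
U_\nu(\pi^*)-o(1)\le U_{\nu^\eps}(\pi_\eps)\le U_\nu(\pi_\eps-\eps\theta)+\eps\theta .
\]
Thus $\pi_\eps\to\pi^*$ and the maximal profits converge. Dividing by $\pi_\eps-\kappa\theta$ gives the convergence of $A$, and that of $Q$ follows by dominated convergence. The absolutely continuous part of $\nu$ is changed by $o(1)$ in total variation.

Now fix a small $\eps$, and a compact interval $J\subset(0,\infty)$ containing all best replies for $\nu^\eps$ in its interior. Let $\tau$ be the exponential law with mean $K$, so that $A_\tau(\pi)=\E\exp\big(-\pi/(K(\theta\wedge\psi))\big)$. As $K\to\infty$, we have $A_\tau\to1$ and $A_\tau'\to0$ uniformly on $J$. Fix $K$ such that $U_\tau$ is strictly increasing on $J$.

As $a\downarrow0$, the best replies for $\nu^\eps+a\tau$ approach those for $\nu^\eps$, so they eventually lie in $J$. The function $a\mapsto V_{\nu^\eps+a\tau}$ is convex, and $U_\tau(\pi)$ is a subgradient at $a$ for every best reply $\pi$. At a point of differentiability the best reply is therefore unique. Choose a small such $a$ and normalise.
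\end{proof}

The next lemma favours one drug price over another by changing beliefs alone.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $b\ge0$, and let $\sigma$ be a segment whose density vanishes on $(0,b)$ and is positive on $(b,\infty)$. Let $\theta^*<\infty$ satisfy $D(\theta^*)<1$. Suppose that $\Pi_\sigma(\theta^*,\cdot)$ has a unique maximiser $\pi^*$ on $J=\{\pi'>0:\pi'\ge b\theta^*\}$. Let $\theta\in(0,\infty]$ and $\pi>0$ satisfy $\pi/\theta\ge b$ and $\theta\wedge\bar\psi\ne\theta^*\wedge\bar\psi$. Then some segment $\sigma'$ carried by $(b,\infty)$ has
\[
\sup_J\Pi_{\sigma'}(\theta^*,\cdot)<\Pi_\sigma(\theta^*,\pi^*),\qquad \Pi_{\sigma'}(\theta,\pi)>\Pi_\sigma(\theta,\pi).
\]
\end{lemma}

\begin{proof}
Put $\phi=\phi_{\theta,\pi}$ and $\phi^*=\phi_{\theta^*,\pi^*}$. Suppose that they are proportional $\sigma$-almost everywhere. Both vanish on $(0,b)$, so they are proportional Lebesgue-almost everywhere. Now $\phi/\pi$ and $\phi^*/\pi^*$ are the distribution functions of $\pi/(\theta\wedge\psi)$ and $\pi^*/(\theta^*\wedge\psi)$. They must be equal, so $\theta\wedge\psi$ has the law of $c(\theta^*\wedge\psi)$ for some $c>0$. Since $D(\theta^*)<1$, neither variable is constant. The sufficiently low quantiles of both $\theta\wedge\psi$ and $\theta^*\wedge\psi$ are then those of $\psi$, so $c=1$. Comparing essential suprema gives $\theta\wedge\bar\psi=\theta^*\wedge\bar\psi$, a contradiction.

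Let $h$ be $\phi$ minus its orthogonal projection on $\phi^*$ in $L^2(\sigma)$. Then $h$ is bounded and $\int\phi^*h\dd\sigma=0<\int\phi h\dd\sigma$. For small $\eps>0$, let $\sigma_\eps=(1+\eps h)\sigma$. We have
\[
\Pi_{\sigma_\eps}(\theta^*,\cdot)=\Pi_\sigma(\theta^*,\cdot)+\eps H,
\]
where $H$ is bounded and continuous, and $H(\pi^*)=0$. The maximisers on $J$ converge to $\pi^*$ as $\eps\to0$, so the maximum is at most $\Pi_\sigma(\theta^*,\pi^*)+o(\eps)$. On the other hand, $\Pi_{\sigma_\eps}(\theta,\pi)$ grows linearly in $\eps$ with positive slope. Take $\sigma'=(1-c'\eps)\sigma_\eps$, choosing first $c'>0$ and then $\eps$ small.
\end{proof}

Let $S_M\sigma$ be the image of $\sigma$ under $w\mapsto Mw$, with its mass divided by $M$. This operation preserves the first moment, and $\Pi_{S_M\sigma}(\theta,\pi)=\Pi_\sigma(\theta,\pi/M)$. A segment can thus be made arbitrarily small without losing revenue.

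\begin{lemma}[Separation of scales]\label{lem:sep}
\leavevmode
\begin{enumerate}
\item Let $\sigma_0,\dots,\sigma_N$ be segments and $\rho_M=\sum_jS_{M^j}\sigma_j$. Cut $(0,\infty)$ into consecutive intervals $I_0,\dots,I_N$ at the points $M^{j+1/2}$, $0\le j<N$. As $M\to\infty$, uniformly in $\theta\in(0,\infty]$ and $\pi\in I_j$,
\[
\Pi_{\rho_M}(\theta,\pi)=\Pi_{\sigma_j}(\theta,\pi/M^j)+o(1).
\]
\item Let $F$ be continuous on a nonempty compact set $C\subset(0,\infty]$, and fix $\theta^*$ and $v$. Suppose that for each $\theta\in C$ some segment $\sigma$ has $W_\sigma(\theta^*)<v$ and $W_\sigma(\theta)>F(\theta)$. Then a single segment has these properties for all $\theta\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi\in I_j$ and $i\ne j$, then $\pi/M^i\notin(M^{-1/2},M^{1/2})$. So part 1 follows from Lemma~\ref{lem:cont}. For part 2, continuity and compactness give finitely many segments with $\max_jW_{\sigma_j}>F$ on $C$ and $\max_jW_{\sigma_j}(\theta^*)<v$. By part 1,
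\[
\max_jW_{\sigma_j}\le W_{\rho_M}\le\max_jW_{\sigma_j}+o(1).
\]
Take $\sigma=\rho_M$ with $M$ large.
\end{proof}

The central step turns any segment into an outside option for the insurer, from which the producer can extract almost nothing.

\begin{lemma}[A niche as an outside option]\label{lem:niche}
Let $\kappa>0$, let $\nu$ be a probability segment and let $\sigma$ be a segment. Suppose that $W_\sigma(\theta^*)<V^\kappa_\nu(\theta^*)$ and
\[
g:=\min\{\theta^*Q_\nu(\theta^*,\pi):\pi\text{ is a best reply to }\theta^*\text{ in the game }(\nu,\kappa)\}>R_0 .
\]
Then there are probability segments $\nu_M$ with bounded support, converging to $\nu$ in total variation, with the following property. Any sequence $(\theta_M,\pi_M)$ of subgame-perfect actions of the games $(\nu_M,\kappa)$ eventually stays in a compact subset of $(0,\infty)^2$. Each of its limit points $(\theta,\pi)$ satisfies
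\begin{equation}\label{eq:limit}
U^\kappa_\nu(\theta,\pi)=V^\kappa_\nu(\theta)\ge W_\sigma(\theta),\qquad \theta Q_\nu(\theta,\pi)\ge g .
\end{equation}
\end{lemma}

\begin{proof}
We drop the superscript $\kappa$. Choose $N\ge1$ such that
\[
g':=R_0+\frac{W_\sigma(\infty)}{\kappa N}<g .
\]
Put $a_j=(N+1-j)/N$ for $1\le j\le N+1$. Form $\rho_M$ from $\sigma_0=\nu$ and $\sigma_j=a_j\sigma$, $1\le j\le N$. Remove an upper tail of $\rho_M$ whose mass and first moment are at most $1/M$, and normalise to obtain $\nu_M$.

The mass of $\rho_M-\nu$ tends to $0$, and the first moment of $\rho_M$ does not depend on $M$. Hence $\nu_M\to\nu$ in total variation, and $\Pi_{\nu_M}-\Pi_{\rho_M}\to0$ uniformly. All $o(1)$ terms below are uniform in $\theta$ and $\pi$. By Lemma~\ref{lem:sep},
\begin{equation}\label{eq:window}
\Pi_{\nu_M}(\theta,\pi)\ge\Pi_{\sigma_j}(\theta,\pi/M^j)-o(1),\quad\text{with equality up to $o(1)$ if }\pi\in I_j .
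\end{equation}
In particular, $V_{\nu_M}\ge V_\nu-o(1)$. Moreover, for $0\le j<N$,
\begin{equation}\label{eq:retreat}
V_{\nu_M}(\theta)\ge a_{j+1}W_\sigma(\theta)-o(1)\qquad\text{if }\kappa\theta\le M^{j+1/2}.
\end{equation}
Indeed, for any $\pi'>0$ and $\pi=M^{j+1}\pi'$,
\[
V_{\nu_M}(\theta)\ge(1-\kappa\theta/\pi)_+\Pi_{\nu_M}(\theta,\pi)\ge a_{j+1}\Pi_\sigma(\theta,\pi')-M^{-1/2}A_\sigma(\theta,\pi')-o(1),
\]
and $A_\sigma$ is bounded by the mass of $\sigma$.

\emph{The producer earns little when a niche is served.} Let $\pi$ be a best reply to any price $\theta$ in the game $(\nu_M,\kappa)$. If nobody insures, the producer receives at most $R_0$. Otherwise $\pi\ge\kappa\theta$. Suppose that $\pi\in I_j$ with $j\ge1$. Combine \eqref{eq:window} with \eqref{eq:retreat}, or with $V_{\nu_M}\ge0$ if $j=N$. This gives
\[
\kappa\theta A_{\nu_M}(\theta,\pi)=\Pi_{\nu_M}(\theta,\pi)-V_{\nu_M}(\theta)\le(a_j-a_{j+1})W_\sigma(\theta)+o(1)\le\frac{W_\sigma(\infty)}N+o(1).
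\]
Sales to the uninsured bring at most $R_0$, so the producer receives at most $g'+o(1)$.

\emph{The producer can secure more.} At the price $\theta^*$, premiums outside $I_0$ earn at most $W_\sigma(\theta^*)+o(1)$, which is eventually less than $V_{\nu_M}(\theta^*)$. So best replies lie in $I_0$, and by \eqref{eq:window} they maximise $U_\nu(\theta^*,\cdot)$ up to $o(1)$. Since $Q_{\nu_M}\to Q_\nu$ uniformly, Lemma~\ref{lem:cont} shows that $\theta^*$ yields the producer at least $g-o(1)$.

\emph{Conclusion.} For large $M$, the equilibrium payoff of the producer is at least $g-o(1)$. Hence $\theta_M\ge R_0$, $\pi_M\in I_0$ and $\pi_M\ge\kappa\theta_M$. By \eqref{eq:window} and \eqref{eq:retreat} with $j=0$,
\[
U_\nu(\theta_M,\pi_M)\ge\max\{V_\nu(\theta_M),W_\sigma(\theta_M)\}-o(1).
\]
As $V_\nu(\infty)=0<W_\sigma(R_0)$, the prices $\theta_M$ are bounded. Lemma~\ref{lem:cont} now gives the compactness and \eqref{eq:limit}.
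\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
We work in the game $(\nu,1)$. Write $V=V^1_\nu$, and let $\pi^*$ be the rescaled premium. Since $\cQ^*>D(\theta^*)$, we have $D(\theta^*)<1$, and Lemma~\ref{lem:nec} gives $V(\theta^*)>0$ and $\pi^*>\theta^*$. After a preliminary perturbation in case (i), we show that
\begin{equation}\label{eq:claim}
\text{for each }\theta\in(0,\infty]\setminus\{\theta^*\},\text{ some segment has }W_\sigma(\theta^*)<V(\theta^*)\text{ and }W_\sigma(\theta)>V(\theta).
\end{equation}

\emph{Case (i).} Here $R(\theta^*)>0$, so $\theta^*<\bar\psi$. Mix $\nu$ with a small atom at $w^*=\pi^*/\theta^*$. The contribution of the atom to the insurer's profit at $\theta^*$ is proportional to
\[
(1-\theta^*/\pi)R(\pi/w^*)\one_{\{\pi\le\pi^*\}}.
\]
This is maximal at $\pi^*$, and it approaches its maximum only as $\pi\to\pi^*$. So Lemma~\ref{lem:reg} applies to the mixture. At the cost of arbitrarily small changes in $\nu$ and in the outcome, we may therefore assume that $\nu$ is a segment with positive density and that $\pi^*$ is the unique best reply to $\theta^*$.

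If $V(\theta)=0$, any small enough segment satisfies \eqref{eq:claim}. Otherwise, let $\pi$ be a best reply to $\theta$, and put
\[
b=\pi/\theta>1,\qquad \sigma=(1-1/b)\,\nu|_{(b,\infty)} .
\]
Then $\Pi_\sigma(\theta,\pi)=V(\theta)$. For $\pi'\ge b\theta^*$,
\[
\Pi_\sigma(\theta^*,\pi')=(1-1/b)\Pi_\nu(\theta^*,\pi')\le U^1_\nu(\theta^*,\pi')\le V(\theta^*),
\]
with equality throughout exactly when $\pi'=b\theta^*=\pi^*$. Lower premiums can be ignored: by (i), $\Pi_{\sigma'}(\theta^*,\cdot)$ is nondecreasing on $(0,b\theta^*]$ for every segment $\sigma'$ carried by $(b,\infty)$. If $b\theta^*\ne\pi^*$, then $W_\sigma(\theta^*)<V(\theta^*)$, and a slightly larger multiple of $\sigma$ satisfies \eqref{eq:claim}. If $b\theta^*=\pi^*$, Lemma~\ref{lem:tilt} provides the segment.

\emph{Case (ii).} By case (i) we may assume $\theta^*>\theta_0$. The hypothesis says that $\pi^*$ is the unique best reply to $\theta^*$, and that $V(\theta)<V(\theta^*)$ for $\theta\ne\theta^*$. By Lemma~\ref{lem:el}, $D(y\theta)/D(\theta)$ is nondecreasing in $\theta$ for $y\le1$. So for $\theta<\theta_0$ and $b>1$,
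\[
U^1_\nu(\theta,b\theta)=(b-1)\theta\int_b^\infty D(b\theta/w)\dd\nu(w)\le\frac{R(\theta)}{R_0}\,U_\nu^1(\theta_0,b\theta_0).
\]
It follows that $V(\theta)<V(\theta^*)R(\theta\wedge\theta_0)/R_0$ for all $\theta\neq\theta^*$. An atom of mass $c$ at $1$ has $W(\theta)=cR(\theta\wedge\theta_0)$. Spreading it uniformly over $[1,1+\eps']$ multiplies $W$ by a factor between $1$ and $1+\eps'$. Taking $c$ slightly below $V(\theta^*)/R_0$, and then $\eps'$ small, proves \eqref{eq:claim}.

\emph{Conclusion in both cases.} Given $\delta>0$, Lemma~\ref{lem:sep} yields one segment satisfying \eqref{eq:claim} on all of $[R_0,\infty]\setminus(\theta^*-\delta,\theta^*+\delta)$. Apply Lemma~\ref{lem:niche}. By \eqref{eq:limit}, every limit point has $|\theta-\theta^*|<\delta$, and its premium is a best reply for $\nu$. For small $\delta$ this premium is close to $\pi^*$, by Lemma~\ref{lem:cont}. Finally, $A_{\nu_M}$ and $Q_{\nu_M}$ converge uniformly to the continuous functions $A_\nu$ and $Q_\nu$. Take $\nu'=\nu_M$ with $M$ large.
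\end{proof}

\begin{remark}\label{rem:general}
Apart from the total variation estimate, the proof of case (i) applies to any probability measure $\nu$ on $[0,\infty)$. It only requires a best reply $\pi^*>\theta^*$ with $\theta^*Q_\nu(\theta^*,\pi^*)>R_0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Necessity follows from Lemma~\ref{lem:nec} and the upper semicontinuity of $\Qb$.

Conversely, put $\alpha=1-\cT/D(\theta)$. From \eqref{eq:triangle} and $\cA+\cT>D(\theta)$ we get $\alpha\in(0,1]$ and $D(\theta)<\cA/\alpha\le\Qb(\theta,\ell)$. The feasible laws form a convex set that contains $\delta_\theta$ and an optimiser. So some feasible $\xi$ has $\E D(\xi)=\cA/\alpha$.

Let $\pi^*=\theta/\ell$. Let $\nu$ be the mixture of the law of $\pi^*/\xi$, with weight $\alpha$, and of $\delta_0$. In the game $(\nu,1)$, the pair $(\theta,\pi^*)$ produces the required outcome. Higher premiums are no better for the insurer, by \eqref{eq:feas}. A lower premium $\pi$ earns $(1-\theta/\pi)\int wR(\pi/w)\dd\nu$, which is no better because $R$ is nondecreasing on $[0,\theta]$. Remark~\ref{rem:general} completes the proof.
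\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lem:Q} and~\ref{lem:nec}. For part 2, call the target price $\theta^*$, and note that $D(\theta^*)<\cQ\le1$.

\emph{The mass market.} Let $\xi$ attain $\Qb(\theta^*,0)$, and let $\nu$ be the law of $\theta^*/\xi$. The function $\Pi_\nu(\theta^*,\cdot)$ is upper semicontinuous and tends to $0$ at $0$. By \eqref{eq:feas}, no premium above $\theta^*$ yields more revenue than the premium $\theta^*$. So there is a smallest maximiser $\pi^*\le\theta^*$, and $Q_\nu(\theta^*,\pi^*)\ge\Qb(\theta^*,0)$. Mixing $\nu$ with $\delta_0$ brings this access down to $\cQ$ and leaves the maximisers unchanged.

Let $x$ be the largest maximiser of $R$ on $[0,\theta^*]$, and mix in a small atom at $\pi^*/x$. The revenues from $\nu$ and from the atom are both maximal at $\pi^*$. For every $\delta>0$, the first is bounded away from its maximum on $(0,\pi^*-\delta]$, and the second on $[\pi^*+\delta,\infty)$. So Lemma~\ref{lem:reg} applies with $\kappa=0$.

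We may thus assume that $\nu$ is a segment with positive density, that $\pi^*$ is the unique maximiser of $\Pi_\nu(\theta^*,\cdot)$, and that $Q^*=Q_\nu(\theta^*,\pi^*)$ is arbitrarily close to $\cQ$, with $\theta^*Q^*>R_0$. It suffices to show that $(\theta^*,Q^*)$ is attainable.

\emph{The niche.} Let $E=\{\theta\in(0,\infty]:\theta\wedge\bar\psi=\theta^*\wedge\bar\psi\}$. This set is $\{\theta^*\}$ if $\theta^*<\bar\psi$, and $[\bar\psi,\infty]$ otherwise. On $E$, the functions $\Pi_\nu(\theta,\cdot)$ and $Q_\nu(\theta,\cdot)$ do not depend on $\theta$. Fix a small $\delta>0$, and let $C$ be $[R_0,\infty]$ minus the open $\delta$-neighbourhood of $E$. For each $\theta\in C$, apply Lemma~\ref{lem:tilt} to $\nu$, with $b=0$ and $\pi$ a maximiser of $\Pi_\nu(\theta,\cdot)$. Lemma~\ref{lem:sep} then gives a segment $\sigma$ with
\[
W_\sigma(\theta^*)<W_\nu(\theta^*),\qquad W_\sigma>W_\nu\ \text{ on }C .
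\]
By Lemma~\ref{lem:cont}, we can choose $\kappa\in(0,\delta)$ such that $W_\sigma(\theta^*)<V_\nu^\kappa(\theta^*)$ and the number $g$ of Lemma~\ref{lem:niche} satisfies $g\ge\theta^*Q^*-\delta>R_0$.

If $\theta^*\ge\bar\psi$, raising the price above $\theta^*$ only raises the insurer's cost. So $V^\kappa_\nu$ is nonincreasing there, and $V_\nu^\kappa(\theta^*+\delta)<V^\kappa_\nu(\theta^*)$. In this case we multiply $\sigma$ by a constant at least $1$, so that $W_\sigma(\theta^*)$ lies strictly between these two values.

\emph{The limit.} Let $(\theta_\delta,\pi_\delta)$ be any limit point in Lemma~\ref{lem:niche}. Since $V^\kappa_\nu\le W_\nu$, \eqref{eq:limit} gives
\[
\theta_\delta\notin C,\qquad R_0\le\theta_\delta\le\theta^*+\delta,\qquad \theta_\delta Q_\nu(\theta_\delta,\pi_\delta)\ge\theta^*Q^*-\delta .
\]
Let $\delta\to0$ along any sequence for which $\theta_\delta$ converges, say to $\theta$. Then $\theta\in E$ and $\theta\le\theta^*$. By Lemma~\ref{lem:cont}, $\pi_\delta\to\pi^*$, so access converges to $Q^*$. The last inequality gives $\theta Q^*\ge\theta^*Q^*$, whence $\theta=\theta^*$. The limit points were arbitrary, so $(\theta^*,Q^*)$ is attainable.
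\end{proof}

\section{Computing the frontier}

\subsection{Log-concave demand}

Assume (LC) and fix $\theta<\bar\psi$. For $z\ge0$, put
\[
k(z)=\frac{\theta e^{-z}f(\theta e^{-z})}{D(\theta)} .
\]
This function is positive, $C^1$, integrable and log-concave. Let $\lambda$ be its resolvent, that is, the unique continuous solution of
\begin{equation}\label{eq:res}
\lambda+k*\lambda=k,\qquad\text{where }(k*\lambda)(z)=\int_0^zk(z-y)\lambda(y)\dd y .
\end{equation}
Let $z_1\in(0,\infty]$ be the first zero of $\lambda$.

\begin{theorem}[Explicit frontier]\label{thm:frontier}
Under Assumptions~\ref{ass} and (LC), for $0<\theta\le\theta_0$ and $0\le\ell<1$,
\[
\Qb(\theta,\ell)=D(\theta)\Big/\Big(1-\int_0^{z_1}\lambda(z)\,\frac{1-\ell}{e^z-\ell}\dd z\Big).
\]
\end{theorem}

\begin{proof}
Put $\beta(z)=(1-\ell)/(e^z-\ell)$. Given $\xi\in(0,\theta]$, let $G(z)=\P(\xi\le\theta e^{-z})$. Conditioning on $\psi$,
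\begin{equation}\label{eq:a}
a(z):=\P(e^z\xi\le\theta\wedge\psi)=D(\theta)\Big(G(z)+\int_0^\infty k(y)G(z+y)\dd y\Big).
\end{equation}
The programme maximises $a(0)$ subject to $a\le a(0)\beta$.

\emph{Upper bound.} Let $\lambda_1=\lambda\one_{[0,z_1]}\ge0$. We claim that $\lambda_1+k*\lambda_1\ge k$. There is equality on $[0,z_1]$. For $z>z_1$, log-concavity gives
\[
\int_0^{z_1}\lambda(y)\frac{k(z-y)}{k(z)}\dd y\ge\int_0^{z_1}\lambda(y)\frac{k(z_1-y)}{k(z_1)}\dd y=1,
\]
which proves the claim. Hence every feasible $\xi$ satisfies
\begin{equation}\label{eq:dual}
a(0)-D(\theta)=D(\theta)\int kG\le D(\theta)\int(\lambda_1+k*\lambda_1)G=\int\lambda_1a\le a(0)\int\lambda_1\beta .
\end{equation}

\emph{A bound on the resolvent.} The function $\gamma=k'/k$ is nonincreasing. Also $k(0)=\eta(\theta)$, and $k(0)-\gamma(0)=\theta\eta'(\theta)/\eta(\theta)\ge0$ by Lemma~\ref{lem:el}. Differentiating \eqref{eq:res}, we get for $z<z_1$
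\[
\lambda'(z)=k'(z)-k(0)\lambda(z)-\int_0^zk'(z-y)\lambda(y)\dd y\le\big(\gamma(z)-k(0)\big)\lambda(z)\le0 .
\]
Thus $0\le\lambda_1\le\eta(\theta)\le1$.

\emph{Attainment.} Let $\beta_1=\beta\one_{[0,z_1]}$ and
\[
H(z)=\beta_1(z)-\int_0^\infty\lambda(y)\beta_1(z+y)\dd y .
\]
By \eqref{eq:res} and Fubini's theorem,
\begin{equation}\label{eq:H}
H(z)+\int_0^\infty k(y)H(z+y)\dd y=\beta_1(z).
\end{equation}
We have $\beta\le|\beta'|$ and $|\beta'(z+y)|\le e^{-y}|\beta'(z)|$. For $z<z_1$ and $u=z_1-z$, it follows that
\begin{align*}
-H'(z)&=|\beta'(z)|-\int_0^u\lambda(y)|\beta'(z+y)|\dd y-\lambda(u)\beta(z_1)\\
&\ge|\beta'(z)|\Big(1-\int_0^ue^{-y}\dd y-e^{-u}\Big)=0 ,
\end{align*}
where the boundary terms are absent if $z_1=\infty$. If $z_1<\infty$, then $H(z_1)=\beta(z_1)>0$ and $H$ vanishes beyond $z_1$. In both cases $H$ is nonincreasing and left-continuous, and tends to $0$. By \eqref{eq:H} it is not identically zero, so $H(0)=1-\int\lambda_1\beta>0$.

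Therefore $G=H/H(0)$ defines a random variable $\xi\in(0,\theta]$. By \eqref{eq:a} and \eqref{eq:H}, it has $a=D(\theta)\beta_1/H(0)$. It is feasible and attains the bound \eqref{eq:dual}.
\end{proof}

\begin{remark}[A price cut requires an insurer's margin]
By dominated convergence, $\Qb(\theta,\ell)\to D(\theta)$ as $\ell\to1$. At a price $\theta<\theta_0$, Lemma~\ref{lem:nec} requires $\theta\Qb(\theta,\ell)\ge R_0>R(\theta)$. So under (LC), a given price cut can occur only with a loss ratio bounded away from $1$, whatever the beliefs and the incidence rate.
\end{remark}

\subsection{Linear and exponential demand}

\begin{corollary}[Linear demand]\label{cor:linear}
Let $\psi$ be uniform on $[0,1]$, so that price and access both equal $1/2$ without insurance. Under Assumptions~\ref{ass}, the attainable pairs are exactly those with
\[
\frac1{4\theta}\le\cQ\le\max\Big\{1-\frac\theta2,\frac12\Big\}.
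\]
The lowest attainable price is $1-1/\sqrt2\approx0.293$, and the highest attainable access is $(2+\sqrt2)/4\approx0.854$. For $\theta\le1/2$ and $\eta=\theta/(1-\theta)$,
\begin{equation}\label{eq:lin}
\Qb(\theta,\ell)=(1-\theta)\Big/\Big(1-\eta(1-\ell)\sum_{n\ge0}\frac{\ell^n}{n+2+\eta}\Big).
\end{equation}
\end{corollary}

\begin{proof}
For $\theta<1$ we have $k(z)=\eta e^{-z}$, $\lambda(z)=\eta e^{-(1+\eta)z}$ and $z_1=\infty$. Theorem~\ref{thm:frontier} gives \eqref{eq:lin}. The bound \eqref{eq:dual} does not use $\theta\le\theta_0$. It yields $\Qb(\theta,0)\le1-\theta/2$ for all $\theta<1$, and \eqref{eq:lower} gives equality. For $\theta\ge1$, monotonicity gives $\Qb(\theta,0)\le1/2$, and $\xi\equiv1/2$ attains this value. Apply Theorem~\ref{thm:main} and take closures.
\end{proof}

Much of the effect survives with moderate premiums. Formula \eqref{eq:lin} gives $\Qb(0.34,0.8)\approx0.743$. By Theorem~\ref{thm:full}, a price of $0.34$ with access $74\%$ is attainable when the insurer pays out $80\%$ of its premiums.

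Exponential demand, $D(x)=e^{-x}$, is the main specification in the experiments of \cite{CJL}. Without insurance the price is $1$ and access is $1/e\approx37\%$. By \eqref{eq:lower} and Theorem~\ref{thm:main}, the price $-\log(1-1/e)\approx0.459$ is attainable, with access of about $80\%$.

\section{Price reductions at a fixed incidence rate}

The niches used so far need large relative beliefs, hence a small incidence rate. The direction of the effect needs neither.

\begin{theorem}[Every incidence rate]\label{thm:fixed}
Assume (LC) and $\E\psi<\infty$. For every $r\in(0,1)$ there are independent beliefs, with a density supported arbitrarily close to $r$, for which every subgame-perfect equilibrium has $\theta<\theta_0$. Compared with the absence of insurance, access and both profits are strictly higher, and every agent is weakly better off under her own belief.
\end{theorem}

\begin{proof}
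Let $J\subset(0,\bar\psi)$ be a compact interval, with $\theta_0$ in its interior, on which $\eta'>0$ and $\eta\le2$. For small $\eps>0$, put
\[
\delta=\eps^{2/3},\qquad 4c=-0.45\,\eps\,\eta(\theta_0-2\delta),\qquad (w_1,w_2,w_3)=(1+\eps,1+4\eps,1+8\eps).
\]
Let relative beliefs be uniform on each of the intervals $L_i=[w_i,w_i+\eps^3]$, with masses $0.75-c$, $0.15+c$ and $0.1$. In the game $(\nu,1)$, the premium $b\theta$ earns
\[
(b-1)\theta\int_b^\infty D(b\theta/w)\dd\nu(w).
\]
Let $\theta\in J$. For $b\in(1,w_3)$ outside the $L_i$, the elasticity of this profit in $b$ is at least $b/(b-1)-2>0$. So best replies have $b\in L_1\cup L_2\cup L_3$.

Uniformly on $J$, we have $D(\theta w_i/w_j)/D(\theta)=1+(w_j-w_i)\eta(\theta)+O(\eps^2)$. Write the largest profit on $L_i$ as $\eps R(\theta)u_i$. Up to $O(\eps^2)$, the value $u_i$ is reached at $b=w_i$, and so
\[
u_1=1+1.15\,\eps\eta(\theta)+O(\eps^2),\quad u_2=1+4c+1.6\,\eps\eta(\theta)+O(\eps^2),\quad u_3=0.8+O(\eps^2).
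\]
Thus $L_3$ is never chosen, and
\[
u_2-u_1=0.45\,\eps\big(\eta(\theta)-\eta(\theta_0-2\delta)\big)+O(\eps^2).
\]
Since $\eps=o(\delta)$, the insurer chooses $L_1$ at $\theta=\theta_0-3\delta$, and it chooses $L_2$ at every $\theta\in J$ with $\theta\ge\theta_0-\delta$.

Access is $D(\theta)(1+1.15\,\eps\eta(\theta)+O(\eps^2))$ for $b\in L_1$, and $D(\theta)(1+0.4\,\eps\eta(\theta)+O(\eps^2))$ for $b\in L_2$. Since $\delta^2=o(\eps)$, the price $\theta_0-3\delta$ gives the producer $R_0(1+1.15\,\eps+o(\eps))$. Prices $\theta\ge\theta_0-\delta$ in $J$ give at most $R_0(1+0.8\,\eps+o(\eps))$. Prices above $J$ give at most $\bar wR(\theta/\bar w)$, where $\bar w=\max L_3$, and this is less than $R_0$ for small $\eps$.

So every equilibrium has $\theta<\theta_0-\delta$ and $\theta\cQ>R_0$. Access is at least $D(\theta)>D(\theta_0)$, and the insurer's profit is positive by Lemma~\ref{lem:nec}. Each agent faces a lower price and has one more option.
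\end{proof}

\begin{example}[Three groups]\label{ex}
Let $\psi$ be uniform on $[0,1]$ and $r=0.1$. Let $p$ equal $0.15$, $0.3$ or $0.6$, with probabilities $0.76$, $0.14$ and $0.10$. In the game $(\nu,1)$, a group with relative belief $w$ has buyers only if $\pi\le w(\theta\wedge1)$. When three, two or one groups buy, the insured share is respectively
\[
1-0.57\pi,\qquad 0.24-\tfrac{19}{300}\pi,\qquad 0.1-\tfrac1{60}\pi .
\]
For $\theta\le1/2$, the candidate premiums are $1.5\theta$, $3\theta$ and $6\theta$. They earn
\[
\theta(0.5-0.4275\theta),\qquad\theta(0.48-0.38\theta),\qquad\theta(0.5-0.5\theta).
\]
The first is optimal up to $\theta=8/19$. On that range the producer's payoff $\theta(1-0.855\theta)$ increases, and it reaches $5.12/19>0.269$.

At higher prices the first group is not served. Up to $\theta=50/57$, the best premium serving it is $1.5\theta$, which is beaten by $3\theta$. Beyond that, any profitable premium serving it is beaten by $36/19+\theta/2$. For $8/19<\theta\le72/95$, the best reply is at least $3\theta$, so the producer gets at most $\theta(1-0.95\theta)\le5/19$. For $\theta>72/95$ we have $R(\theta)<0.184$, and the insurer charges $36/19+\theta/2$, or charges $3+\theta/2$, or sells nothing. The producer then gets at most $0.76R(\theta)+0.114$, $0.9R(\theta)+0.075$ or $R(\theta)$, all below $0.26$.

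So the subgame-perfect price is $8/19\approx0.42$, access is $64\%$, and the loss ratio is $2/3$. If instead the insurer is forced to charge the fair premium $\pi=\theta$, the producer chooses $\theta=50/57\approx0.88$, and access falls back to $50\%$.
\end{example}

\section{Conclusions and Perspectives}

With independent beliefs and a free incidence rate, the producer--insurer game restricts price and access through two conditions. The producer must earn at least what it earns without insurance, and the insurer must not gain by raising its premium. Every pair that meets them with a strict gain for the producer is attainable. In particular, an insurer's market power can serve patients, because the freedom to retreat to a niche can hold down the drug price. Example~\ref{ex} shows that premium regulation may remove this freedom and reduce access.

These results describe what is possible, and not what is typical. Our extreme populations require rare diseases and leave the insurer nearly indifferent between very different premiums. Access is also distinct from welfare, since outcomes with a low loss ratio involve premiums far above expected claims. For empirical work, Theorem~\ref{thm:nash} implies that, for a rare disease, equilibrium predictions can depend on a group too small to appear in a survey. Two problems remain open: the exact outcome set at a fixed incidence rate, and the attainable loss ratios at prices not covered by Theorem~\ref{thm:full}.

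\end{document}
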